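# Surplus Extraction under Inequity Aversion: Approximation Algorithms and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the customers' total value, MAX, an efficient seller can collect when neighbors in a social network must be offered similar prices. We work in the model of Alon, Mansour and Tennenholtz, with single-value revenue functions and an explicitly listed price set $\{1,\dots,k\}$. The known approximation ratios for general networks vanish as the network and the price set grow.

We first give an algorithm with revenue at least $0.24\,(2\,\mathrm{OPT}-\mathrm{MAX})$, which is a constant-factor approximation whenever $\mathrm{OPT}/\mathrm{MAX}$ exceeds $1/2$ by a constant. Under the Unique Games Conjecture (UGC), the threshold $1/2$ is exact, and $0.24$ cannot be raised above $1/4$. We then determine the exact trade-off between welfare and revenue as $\mathrm{OPT}/\mathrm{MAX}\to1$. A welfare share $w\ge 1/2$ can be combined with a revenue share approaching $w(1-w)$, and under UGC with no more. Hence a quarter of the surplus is the limit even when almost all of it is attainable. This barrier needs large $k$ and edge-dependent price tolerances, and we show that it disappears for a uniform tolerance. Finally, under UGC, the best approximation factor for the revenue lost to inequity aversion is $(1+o(1))\sqrt{k/2}$ in general, and $\Theta(k^{1/3})$ when every tolerance equals one.

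## 1 Introduction

A seller who knows her customers' values would like to charge each of them exactly that value. Customers compare prices with their friends, however, and resent paying much more. Alon, Mansour and Tennenholtz [1] modeled this *inequity aversion* by a graph whose edges bound the price difference between their endpoints. We call these bounds *tolerances*. The seller may also withhold the offer from a customer. Such a *discontinuity* forfeits his payment and removes the constraints on his edges.

Without discontinuities, optimal prices can be computed in polynomial time [1]. With them, Amanatidis, Fulla, Markakis and Sornat [2] proved that the problem is APX-hard already for *single-value* customers, who buy whenever the price is at most their value. For the price set $\{1,\dots,k\}$ they gave a $1/(H_k-0.5)$-approximation, where $H_k$ is the $k$-th harmonic number, and they asked whether one can beat a logarithmic ratio.

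A logarithmic ratio is already achieved by charging everybody the same price. These guarantees therefore say little about the markets in which differential pricing matters most, namely those in which it can capture a large part of the total value MAX. Suppose that some feasible price vector collects 99% of MAX. How much can the seller collect in polynomial time? How many customers must she turn away to do so?

**Contribution:** We answer these questions for single-value customers and the price set $\{1,\dots,k\}$. Our algorithms are deterministic and run in time polynomial in $k$ and the size of the network. All our hardness results assume UGC and hold for sufficiently large constant $k$, even with symmetric tolerances.

1. *A threshold at one half.* On every instance we obtain revenue at least $(2\,\mathrm{OPT}-\mathrm{MAX})/(6\ln2)$ (Theorem 4.1). If $\mathrm{OPT}\ge c\cdot\mathrm{MAX}$ with $1/2\le c<1$, this is a share of at least $0.24(2c-1)$. It is hard to guarantee any share above $(2c-1)/4$ (Theorem 6.5). This determines the attainable share up to a factor of $1.04$ for every $c$, and shows that constant ratios exist exactly when $c>1/2$.

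2. *A jump from one to one quarter.* Suppose that the customers excluded by an optimal solution have total value at most $d\cdot\mathrm{OPT}$. For $d=0$ the problem is polynomial [1]. We show that a constant ratio exists exactly when $d<1$, and that the best ratio tends to $1/4$ as $d$ decreases to $0$ (Theorem 4.2 and Corollary 6.6).

3. *The frontier between welfare and revenue.* As $\mathrm{OPT}/\mathrm{MAX}\to1$, the best revenue share that can be guaranteed together with a welfare share $w\ge1/2$ tends to $w(1-w)$ (Theorems 4.4 and 6.3). So the seller may have to exclude half of the market, by value, to collect a quarter of the surplus. If all edges have the same tolerance, she can instead collect a share tending to one (Proposition 4.5).

4. *The revenue loss.* Minimizing MAX minus the revenue admits an approximation factor of $\sqrt{k/2}+2$, and is hard below $\sqrt{k/2}-O(k^{1/4})$. When all tolerances equal one, the best factor is $\Theta(k^{1/3})$ (Theorems 5.1, 5.2, 6.7 and 6.8).

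The main idea is to compute, by one minimum cut, an interval of tentative prices for each customer. We then round these intervals with a geometric staircase. The customers on one step pay a common price, and those between steps are excluded. The excluded ranges create the slack that lets the price rise from step to step. If the steps cover a fraction $w$ of the price axis, then prices can grow at rate $1-w$, which explains the product $w(1-w)$.

**Related Work:** The closest works are [1] and [2]. The former also gives algorithms for bounded treewidth and bounded degree. The latter solves the case of two prices through bipartite independent set. For small $k$ its ratio is better than ours, and one can run both algorithms. Flammini, Mauro, Tonelli and Vinci [5] study inequity aversion in multi-unit markets. They rule out constant ratios there under UGC, and obtain positive results for power-law networks. Our frontier is in the spirit of Bergemann, Brooks and Morris [4], who describe the divisions of surplus attainable by market segmentation. Their limits are informational, whereas ours are computational.

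We use several known tools. Giving each node two variables goes back to the treatment of vertex cover and two-variable integer programs [10, 14], and the reduction to minimum cut is Picard's [16]. Randomly shifted geometric grids are common in pricing, see e.g. [7]. Our reductions start from the hardness of feedback vertex set, due to Svensson [17], in the form proved by Guruswami and Lee [9]. They use a variant of the equal-revenue distribution, which also underlies the tight examples for single prices [2, 8]. The loss objective is related to length-bounded cuts [3, 13], and the last gadget of Section 6 is modeled on the gap examples of [3]. The constant $1/4$ also appears in Lee's hardness result for Graph Pricing [12], a different problem in which the customers are edges.

## 2 Definitions and Preliminaries

An instance consists of a graph $G=(V,E)$, the price set $P=\{1,\dots,k\}$, and a value $t_v=\mathrm{val}(v)\in P$ for each node. Each ordered pair of neighbors has an integer tolerance $\alpha(u,v)\ge0$. A price vector $\mathbf p\in(P\cup\{\bot\})^V$ is *feasible* if
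$$p_u-p_v\le\alpha(u,v)\qquad\text{for all neighbors }u,v\text{ with }p_u,p_v\ne\bot .$$

A node is *served* if $p_v\neq\bot$ and $p_v\le t_v$, and is *excluded* otherwise. Replacing a price above $t_v$ by $\bot$ preserves feasibility and revenue, so we always assume that excluded nodes have price $\bot$. The *discount* of a served node is $t_v-p_v$. Let
$$\mathrm{MAX}=\sum_{v}t_v,\qquad R(\mathbf p)=\sum_{v\text{ served}}p_v,\qquad W(\mathbf p)=\sum_{v\text{ served}}t_v,\qquad D(\mathbf p)=\mathrm{MAX}-W(\mathbf p).$$
These are the total surplus, the revenue, the welfare and the excluded value. A *share* is a fraction of MAX.

**Inequity Aversion Pricing:** Find a feasible $\mathbf p$ that maximizes $R(\mathbf p)$.

We denote the optimal revenue by OPT. The *loss* of $\mathbf p$ is $\mathrm{MAX}-R(\mathbf p)$. An algorithm has *loss factor* $\gamma$ if its loss is always at most $\gamma(\mathrm{MAX}-\mathrm{OPT})$. We write $x^+=\max\{x,0\}$.

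Values and tolerances are integers, so rounding positive real prices up preserves both $p_u-p_v\le\alpha(u,v)$ and $p_v\le t_v$. We may therefore design real prices and take ceilings at the end.

UGC is the Unique Games Conjecture of Khot [11]. A proof has recently been announced [15]. We keep the conjecture as an explicit hypothesis, and use it only through Theorem 6.1.

## 3 Warmup: Brackets and Staircases

In this section we present the two tools behind our algorithms. The first is a relaxation in which a node uses one number on the left side of its constraints and another on the right side.

**Definition 3.1.** A *bracket vector* assigns to each node numbers $\ell_v\in\{0,\dots,t_v\}$ and $h_v\in\{0,\dots,t_v\}\cup\{\infty\}$ with $\ell_v\le h_v$, such that
$$\ell_u\le h_v+\alpha(u,v)\qquad\text{for all neighbors }u,v.$$

Every feasible price vector induces a bracket vector: a served node gets $(p_v,p_v)$, and an excluded node gets $(0,\infty)$.

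**Lemma 3.2.** *Given arbitrary rational-valued functions $f_v,g_v$, one minimum cut computation finds a bracket vector that maximizes, or minimizes, $\sum_v\big(f_v(\ell_v)+g_v(h_v)\big)$.*

*Proof.* Introduce Boolean variables $[\ell_v\ge s]$ and $[h_v\ge s]$ for $1\le s\le t_v$, and one more variable $[h_v=\infty]$. The last one stands for $[h_v\ge s]$ whenever $s>t_v$. Bracket vectors correspond exactly to the assignments that are nonincreasing in $s$ and satisfy
$$[\ell_v\ge s]\Rightarrow[h_v\ge s],\qquad [\ell_u\ge s]\Rightarrow[h_v\ge s-\alpha(u,v)]\quad\text{for }s>\alpha(u,v).$$
All these conditions are implications between two variables. By telescoping, the objective is an affine function of the variables. This is a maximum-weight closure problem, which reduces to minimum cut [16]. ∎

The second tool turns brackets into prices. Fix rational constants $1<\mu<\nu$, and let $\rho=(\nu-\mu)/(\nu-1)\in(0,1)$.

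> **Algorithm 1: Staircase rounding with offset $a>0$**
> 1. Let $a_j=a\nu^j$ for $j\in\mathbb Z$. Call the disjoint intervals $[a_j,\mu a_j]$ *steps*.
> 2. If $[\ell_v,h_v]\subseteq[a_j,\mu a_j]$, offer $v$ the price $\lceil\rho a_j\rceil$.
> 3. Exclude all other nodes.

**Lemma 3.3.** *Algorithm 1 returns a feasible price vector, and every node that receives an offer is served. If $\ln a$ is uniform in $[0,\ln\nu)$, then the expected payment of $v$ is at least*
$$\frac{\rho}{\ln\nu}\Big(\ell_v-\frac{h_v}{\mu}\Big)^+ .$$
*If $0<\ell_v\le h_v<\infty$, then $v$ is served with probability $\big(\ln(\mu\ell_v/h_v)\big)^+/\ln\nu$. An offset that maximizes the revenue, or the welfare, can be found in polynomial time.*

*Proof.* A node $v$ on step $j$ has $\rho a_j\le\ell_v\le t_v$, so it is served. Now let $u$ and $v$ be neighbors on steps $j>i$, respectively. We have $\mu-\rho=\nu(1-\rho)$ and $a_j\ge\nu a_i$, hence $(1-\rho)a_j\ge(\mu-\rho)a_i$. Therefore
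$$\rho a_j-\rho a_i\le a_j-\mu a_i\le\ell_u-h_v\le\alpha(u,v).$$
The opposite constraint, and the constraints within a step, hold because tolerances are nonnegative.

Node $v$ lies on step $j$ exactly when $h_v/\mu\le a_j\le\ell_v$. Under the random offset, every nonnegative measurable $\varphi$ satisfies
$$\mathbb E\sum_j\varphi(a_j)=\frac1{\ln\nu}\int_0^\infty\varphi(x)\,\frac{dx}{x}.$$
Taking $\varphi(x)=\rho x$ and $\varphi(x)=1$ on $[h_v/\mu,\ell_v]$, and zero elsewhere, gives the two formulas.

Finally, start from any offset that serves somebody, and increase it until the lower end of some step equals $\ell_v$ for a node $v$ on that step. No served node is lost and no price decreases. So it suffices to try the offsets $a=\ell_v>0$. ∎

## 4 Approximation Algorithms for Revenue

Each algorithm in this section chooses an objective for Lemma 3.2 and rounds the resulting brackets.

### 4.1 When More than Half of the Surplus Is Attainable

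> **Algorithm 2**
> 1. Find a bracket vector maximizing $\sum_v\big((2\ell_v-t_v)^+-t_v\cdot[h_v=\infty]\big)$.
> 2. Run Algorithm 1 with $\mu=2$, $\nu=4$ and the offset that maximizes revenue.

**Theorem 4.1.** *Algorithm 2 obtains revenue at least $(2\,\mathrm{OPT}-\mathrm{MAX})/(6\ln2)$.*

*Proof.* The brackets induced by an optimal price vector have objective value at least
$$\sum_{v\text{ served}}(2p_v-t_v)-\sum_{v\text{ excluded}}t_v=2\,\mathrm{OPT}-\mathrm{MAX}.$$
Hence so do the computed brackets. There, a node with $h_v=\infty$ contributes at most $0$, since $\ell_v\le t_v$. Any other node contributes at most $(2\ell_v-h_v)^+$, since $h_v\le t_v$. So $\sum_v(2\ell_v-h_v)^+\ge2\,\mathrm{OPT}-\mathrm{MAX}$.

Here $\rho=2/3$. By Lemma 3.3, a random offset collects at least $(2\ell_v-h_v)^+/(6\ln2)$ from $v$ in expectation, and the best offset does at least as well in total. ∎

### 4.2 When Few Discontinuities Suffice

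The next guarantee does not involve MAX. It applies however large the discounts in the benchmark solution are.

**Theorem 4.2.** *For every fixed rational $\mu>1$, one can obtain in polynomial time a revenue of at least*
$$\max_{\mathbf p\text{ feasible}}\ \frac{(\mu-1)R(\mathbf p)-\mu D(\mathbf p)}{2(\mu+1)\ln\mu}.$$
*Consequently, for each fixed $d\in(0,1)$ there is a constant-factor approximation on instances that have an optimal solution with $D(\mathbf p)\le d\cdot\mathrm{OPT}$. Its ratio is $1/4-O(d^{2/3})$ as $d\to0$.*

*Proof.* Maximize the objective of Lemma 3.2 with $f_v(\ell)=\ell$, with $g_v(h)=-h/\mu$ for finite $h$, and with $g_v(\infty)=-t_v$. The brackets induced by $\mathbf p$ have value $(1-1/\mu)R(\mathbf p)-D(\mathbf p)$. In any bracket vector, node $v$ contributes at most $(\ell_v-h_v/\mu)^+$. Now apply Lemma 3.3 with $\nu=\mu^2$, for which $\rho=\mu/(\mu+1)$. This gives the displayed bound.

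On the stated instances, the ratio is at least
$$\frac{\mu(1-d)-1}{2(\mu+1)\ln\mu},$$
which is positive for $\mu>1/(1-d)$. For $\mu=1+x$ with small $x$, the denominator is $4x+O(x^3)$. The ratio is then $1/4-O(x^2+d/x)$, and we choose $x=\Theta(d^{1/3})$. ∎

### 4.3 When Almost All of the Surplus Is Attainable

We first isolate a large set of nodes whose brackets are close to their values.

**Lemma 4.3.** *For rational $\delta\in(0,1/2]$, one can find in polynomial time a bracket vector and a set $S\subseteq V$ such that*
$$(1-\delta)t_v\le\ell_v\le h_v\le t_v\ \text{ for all }v\in S,\qquad \sum_{v\notin S}t_v\le\frac{\mathrm{MAX}-\mathrm{OPT}}{\delta}.$$

*Proof.* Minimize $\sum_vt_v\big([\ell_v<(1-\delta)t_v]+[h_v=\infty]\big)$, and let $S$ consist of the nodes that contribute zero. Every other node contributes at least $t_v$.

To bound the minimum, consider the brackets of an optimal price vector. A served node contributes $t_v$ if its discount exceeds $\delta t_v$, and zero otherwise. An excluded node contributes $2t_v\le t_v/\delta$. So each node contributes at most $1/\delta$ times its loss. ∎

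**Theorem 4.4.** *Fix rationals $w\in(0,1)$ and $\beta\in(0,1/2]$. If $\mathrm{OPT}\ge(1-\beta^3)\mathrm{MAX}$, one can find in polynomial time a feasible $\mathbf p$ with*
$$W(\mathbf p)\ge(w-5\beta)\,\mathrm{MAX}\qquad\text{and}\qquad R(\mathbf p)\ge\big(w(1-w)-6\beta\big)\,\mathrm{MAX}.$$

*Proof.* Apply Lemma 4.3 with $\delta=\beta^2$. The set $S$ has total value at least $(1-\beta)\mathrm{MAX}$. Reset the brackets outside $S$ to $(0,\infty)$. Run Algorithm 1 with $\nu=1+\beta$ and $\mu=1+w\beta$, so that $\rho=1-w$.

By concavity, $\ln\mu\ge w\ln\nu$. A random offset therefore serves each $v\in S$ with probability at least
$$\frac{\ln\mu+\ln(1-\beta^2)}{\ln\nu}\ge w-\frac{2\beta^2}{\beta/2}=w-4\beta .$$
So the offset that maximizes welfare gives $W(\mathbf p)\ge(w-5\beta)\mathrm{MAX}$. Under any offset, a served node on step $j$ pays at least
$$\rho a_j\ge(1-w)\frac{h_v}{\mu}\ge(1-w)\frac{1-\beta^2}{1+\beta}\,t_v=(1-w)(1-\beta)t_v .$$
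Hence $R(\mathbf p)\ge(1-w)(1-\beta)W(\mathbf p)$, and the revenue bound follows. ∎

We will see in Section 6 that $w(1-w)$ is optimal under UGC. The situation is different when all edges have the same tolerance.

**Proposition 4.5.** *Fix a rational $\beta\in(0,1/2]$. If all tolerances equal a common value $\alpha_0\ge 0$ and $\mathrm{OPT}\ge(1-\beta^4)\mathrm{MAX}$, then revenue $(1-11\beta)\mathrm{MAX}$ can be obtained in polynomial time.*

*Proof.* Apply Lemma 4.3 with $\delta=\beta^3$ and exclude $V\setminus S$, which has total value at most $\beta\,\mathrm{MAX}$. Neighbors $u,v\in S$ satisfy
$$t_u-t_v\le\alpha_0+\beta^3t_u .$$
Let $\tau=\alpha_0/\beta^2$. If $t_u\ge\tau$, this inequality gives $t_v\ge(1-2\beta^2)t_u$.

Take the grid $a_j=a(1+\beta)^j$, and exclude every node whose value lies in some interval $[(1-2\beta^2)a_j,a_j)$. Under a random offset, this happens to a given node with probability at most $-\ln(1-2\beta^2)/\ln(1+\beta)\le8\beta$. As in Lemma 3.3, the offset that retains the most value is among the numbers $t_v$.

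Let $b$ be the first grid point that is at least $\tau$, with $b=0$ if $\alpha_0=0$. Suppose that $u,v$ are remaining neighbors with $t_u\ge\max\{b,t_v\}$. No grid point lies in $(t_v,t_u]$, as otherwise $v$ would have been excluded. We can thus charge every remaining node of value at least $b$ the largest grid point not exceeding its value, and these nodes have no remaining neighbors of value below $b$.

Neighbors with values below $b\le2\tau$ satisfy $t_u-t_v\le(1+2\beta)\alpha_0$, so we can charge each such node $t_v/(1+2\beta)$. In both cases a served node pays at least $(1-2\beta)t_v$. The three losses add up to at most $11\beta\,\mathrm{MAX}$. ∎

*Remark 1.* In Algorithm 2 and Lemma 4.3 we may assume that $h_v\in\{t_v,\infty\}$ and that each $\ell_u$ is as large as the constraints allow. This leaves at most $\deg(u)+1$ candidates for $\ell_u$. Theorems 4.1 and 4.4 and Proposition 4.5 therefore hold even when $k$ is given in binary.

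Table 1 compares our guarantees with the hardness bound of Theorem 6.5.

| $c$ | 0.5 | 0.6 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|
| Share achieved for every $k$ | 0 | 0.048 | 0.120 | 0.192 | 0.25 |
| Share that is hard to exceed (UGC, large $k$) | 0 | 0.050 | 0.125 | 0.200 | 0.25 |

*Table 1: Revenue shares on instances with $\mathrm{OPT}\ge c\cdot\mathrm{MAX}$.*

## 5 Approximation Algorithms for Revenue Loss

A staircase gives up a constant share of the surplus even when the optimum loses nothing. To approximate the loss we need a different rounding.

### 5.1 Arbitrary Tolerances

Here we serve only the nodes whose bracket is a single price, and we choose an objective that pays for all the others.

**Theorem 5.1.** *There is a polynomial-time algorithm with loss factor $\sqrt{k/2}+2$.*

*Proof.* Let $C=\lceil\sqrt{k/2}\,\rceil$. For a node of value $t$ and for $0\le s\le t$, define
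$$\kappa(s)=\min\{t,\,C(t-s)\},\qquad \Phi(s)=\sum_{r=0}^{s-1}\big(t-\kappa(r)\big),\qquad \Phi(\infty)=\sum_{r=0}^{t}\big(t-\kappa(r)\big).$$
Give the bracket $(\ell,h)$ the cost $\kappa(\ell)+\Phi(h)-\Phi(\ell)$, and minimize the total cost by Lemma 3.2. Offer the price $\ell_v$ to every node with $\ell_v=h_v\ge1$, and exclude the rest. This is feasible by Definition 3.1.

If $\ell=h$, the cost is $\kappa(\ell)\ge t-\ell$. If $\ell<h$, it is at least $\kappa(\ell)+(t-\kappa(\ell))=t$. So our loss is at most the minimum total cost.

Now consider the brackets of an optimal price vector. A served node costs at most $C$ times its discount. An excluded node costs
$$t+\sum_{j\ge0}(t-Cj)^+\le2t+\int_0^\infty(t-Cx)^+\,dx\le\Big(2+\frac{k}{2C}\Big)t .$$
Both $C$ and $2+k/(2C)$ are at most $\sqrt{k/2}+2$. ∎

### 5.2 Unit Tolerances

When $\alpha\equiv1$, we do better by combining a fine rounding with a coarse one. The coarse rounding takes effect only at nodes whose fractional loss is large enough to pay for it.

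**Theorem 5.2.** *If all tolerances equal $1$, there is a polynomial-time algorithm with loss factor $O(k^{1/3})$.*

*Proof.* We use a linear program in which $z_v$ represents exclusion and $y_{v,s}$ represents being served at a price of at least $s$. We set $y_{v,s}=0$ for $s>t_v$. The constraints are
$$1\ge1-z_v=y_{v,1}\ge\dots\ge y_{v,t_v}\ge0,\qquad y_{u,s+1}\le y_{v,s}+z_v\quad\text{for neighbors }u,v\text{ and }s\ge1 .$$
We minimize $\sum_v\Lambda_v$, where $\Lambda_v=\sum_{s=1}^{t_v}(1-y_{v,s})$. Every feasible price vector gives an integral solution whose objective value is its loss. So an optimal solution has $\sum_v\Lambda_v\le\mathrm{MAX}-\mathrm{OPT}$. Note also that $\Lambda_v\ge z_vt_v$.

Let $C=\max\{8,\lceil k^{1/3}\rceil\}$. Exclude every node with $z_v>1/C$, at a loss of $t_v\le C\Lambda_v$. From now on we consider only the other nodes.

Choose $\theta\in[\frac12,\frac34]$, $\theta'\in[\frac18,\frac38]$ and $r\in\{0,\dots,C-1\}$ uniformly and independently. Let $q_v(x)=|\{s\ge1:y_{v,s}>x\}|$, and put
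$$\ell_v=q_v(\theta),\quad h_v=q_v(\theta-z_v),\quad\ell'_v=q_v(\theta'),\quad h'_v=q_v(\theta'-z_v).$$
Since $z_v\le1/8$, we have $1\le\ell_v\le h_v\le\ell'_v\le h'_v\le t_v$. The edge constraints give $\ell_u\le h_v+1$ and $\ell'_u\le h'_v+1$ for neighbors $u,v$. Every $s\in(\ell_v,t_v]$ has $y_{v,s}\le3/4$, so
$$t_v-\ell_v\le4\Lambda_v. \tag{1}$$

Let $\psi(x)$ be the largest integer that is congruent to $r$ modulo $C$ and at most $x-C$. Give $v$ the tentative price $p_v=\max\{\ell_v,\psi(\ell'_v)\}$, which lies in $[\ell_v,t_v]$. Then exclude $v$ if $h_v>p_v$ or $\psi(h'_v+1)>p_v+1$. The result is feasible, because any two served neighbors satisfy
$$p_u\le\max\{h_v+1,\ \psi(h'_v+1)\}\le p_v+1 .$$
By (1), a served node loses at most $4\Lambda_v$. It remains to bound the two causes of exclusion.

*Case (i): $h_v>p_v$.* Then $\ell_v<h_v$ and $\ell'_v-2C<h_v\le\ell'_v$. Once $\theta'$ is fixed, this leaves at most $2C$ candidates $s$ for $h_v$. For each of them,
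$$\Pr[\ell_v<s\le h_v]=\Pr[\theta-z_v<y_{v,s}\le\theta]\le4z_v .$$
The expected loss in this case is thus at most $8Cz_vt_v\le8C\Lambda_v$.

*Case (ii): $\psi(h'_v+1)>p_v+1$.* Then $h'_v-\ell_v>C$, so by (1) this case can occur only if $C<4\Lambda_v$. It also requires $\psi(h'_v+1)>\psi(\ell'_v)$, which has probability at most $(1+h'_v-\ell'_v)/C$ over $r$.

At most $\frac85\Lambda_v$ indices $s\le t_v$ have $y_{v,s}\le3/8$. Only these can lie in $(\ell'_v,h'_v]$, and each does so with probability at most $4z_v$. Hence $\mathbb E[h'_v-\ell'_v]\le7\Lambda_v/C$. Using $k\le C^3$, the expected loss in this case is at most
$$\frac kC+\frac{7k\Lambda_v}{C^2}\le C^2+7C\Lambda_v\le11C\Lambda_v .$$

The total expected loss is at most $20C\sum_v\Lambda_v$. The outcome depends on $\theta$ and $\theta'$ only through their positions among the numbers $y_{v,s}$ and $y_{v,s}+z_v$. So we can enumerate all outcomes in polynomial time and return the best. ∎

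## 6 Hardness for Revenue and Revenue Loss

All our reductions start from the following theorem of Guruswami and Lee [9]; see also Svensson [17]. Their NO case is stronger, since it provides a directed cycle where we need only an arc.

**Theorem 6.1 ([9]).** *Assume UGC. For every integer $m\ge3$ and every sufficiently small $\xi>0$, it is NP-hard to distinguish the following two cases for a directed graph $\Gamma$ on a vertex set $X$.*

- *YES: There are disjoint sets $X_0,\dots,X_{m-1}$, each of size at least $(1/m-\xi)|X|$, such that every arc with both ends in their union goes from some $X_i$ to $X_{(i+1)\bmod m}$.*
- *NO: Every set of at least $\xi|X|$ vertices contains both ends of an arc.*

In the YES case, call $x$ *active* if $x\in X_i$ for some $i\le m-2$, and set $\sigma(x)=i$. Then $\sigma(y)=\sigma(x)+1$ for every arc $(x,y)$ between active vertices. The inactive vertices form a fraction of at most $1/m+m\xi$ of $X$, and the same bound holds for each $X_i$. In particular, for small enough $\xi$,
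$$\sum_{x\text{ active}}\sigma(x)\le\frac m2\,|X|. \tag{2}$$

A *template* $T$ is a fixed pricing instance with symmetric tolerances, in which each edge is marked as *inner* or *crossing*. Crossing edges also have an orientation. The instance $T\times\Gamma$ contains a copy $\{(i,x):i\in V(T)\}$ of the nodes of $T$ for each $x\in X$. Its edges are as follows.

- An inner edge $\{i,j\}$ joins $(i,x)$ to $(j,x)$ for every $x\in X$.
- A crossing edge from $i$ to $j$ joins $(i,x)$ to $(j,y)$ for every arc $(x,y)$.

Values and tolerances are inherited from $T$. A pigeonhole argument shows that, in the NO case, almost every copy behaves like $T$ itself.

**Lemma 6.2.** *Let $\zeta=\xi(k+1)^{|V(T)|}$. In the NO case, any feasible price vector for $T\times\Gamma$ restricts to a feasible price vector for $T$ on all but at most a $\zeta$ fraction of the copies.*

*Proof.* Group the vertices $x$ by the price vector on their copy. There are at most $(k+1)^{|V(T)|}$ groups, so those of size below $\xi|X|$ cover at most $\zeta|X|$ vertices. Any other group contains an arc $(x,y)$. Its price vector satisfies the inner constraints, because they are present in copy $x$. It satisfies the crossing constraints, because they are present between the identically priced copies $x$ and $y$. ∎

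We always choose $\xi$ after $m$, $k$ and $T$, so $\zeta$ and $m\xi$ can be made as small as we wish.

### 6.1 Hardness for Revenue

**Theorem 6.3.** *Assume UGC. For every $\varepsilon>0$ and all sufficiently large $k$, it is NP-hard to distinguish the following cases, even with symmetric tolerances.*

- *$\mathrm{OPT}\ge(1-\varepsilon)\mathrm{MAX}$.*
- *Every feasible $\mathbf p$ has $R(\mathbf p)\le\big(w(1-w)+\varepsilon\big)\mathrm{MAX}$, where $w=W(\mathbf p)/\mathrm{MAX}$. In particular, $\mathrm{OPT}\le(1/4+\varepsilon)\mathrm{MAX}$.*

*Proof.* Let $K=((k+1)!)^2$. The template $Q$ has $K/(t+1)^2$ nodes of value $t$ for each $t\in P$. Whenever $t<t'$, it has a crossing edge of tolerance $t'-t-1$ from every node of value $t$ to every node of value $t'$. Thus charging full values would violate each edge by one unit. The template has at most $K$ nodes, and its total value $M$ satisfies
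$$M=K\sum_{t=1}^k\Big(\frac1{t+1}-\frac1{(t+1)^2}\Big)\ge K(H_k-2).$$

**Claim 6.4.** *Every feasible $\mathbf p$ for $Q$ and every $s\in[0,1]$ satisfy $R(\mathbf p)\le(1-2s)W(\mathbf p)+s^2M+3K$.*

*Proof of Claim.* Let $t_1<t_2<\cdots$ be the distinct values of the served nodes. If served nodes of values $t<t'$ pay $p$ and $p'$, then $p'-p\le t'-t-1$. So discounts increase strictly with value, and a served node of value $t_j$ pays $p\le t_j+1-j$. With $u=t_j+1$, we get
$$p-(1-2s)t_j\le2su-j+1\le\frac{s^2u^2}{j}+1,$$
where the last step is $(su-j)^2\ge0$. There are at most $K/u^2$ such nodes. Summing over all served nodes,
$$R(\mathbf p)-(1-2s)W(\mathbf p)\le s^2KH_k+K\le s^2M+3K. \qquad\triangleleft$$

The reduction outputs $Q\times\Gamma$, for which $\mathrm{MAX}=M|X|$.

In the YES case, offer the price $t-\sigma(x)$ to each node of value $t$ in an active copy $x$, provided that this number is positive. Exclude all other nodes. Across an edge with two served ends, the price difference is
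$$(t'-\sigma(y))-(t-\sigma(x))=t'-t-1\ge0,$$
so the vector is feasible. Each active copy earns at least $M-mK$. Therefore
$$\frac{\mathrm{OPT}}{\mathrm{MAX}}\ge1-\frac1m-m\xi-\frac m{H_k-2}.$$

In the NO case, take any feasible $\mathbf p$ and let $s=w$. By Lemma 6.2, Claim 6.4 applies to all but a $\zeta$ fraction of the copies. On any copy we have $R\le W\le M$, and hence $R-(1-2s)W-s^2M\le(2s-s^2)M\le M$. Summing over the copies gives
$$\frac{R(\mathbf p)}{\mathrm{MAX}}\le(1-2w)w+w^2+\frac3{H_k-2}+\zeta=w(1-w)+\frac3{H_k-2}+\zeta .$$
The theorem follows by choosing $m$ large, then $k$ large, and then $\xi$ small. ∎

For smaller shares, we mix these instances with the usual encoding of independent set by zero tolerances (compare the three-price reduction in [2]).

**Theorem 6.5.** *Assume UGC. For every $c\in[1/2,1)$, every $\varepsilon>0$ and all sufficiently large $k$, it is NP-hard to distinguish*
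$$\mathrm{OPT}\ge c\cdot\mathrm{MAX}\qquad\text{from}\qquad\mathrm{OPT}\le\Big(\frac{2c-1}4+\varepsilon\Big)\mathrm{MAX},$$
*even with symmetric tolerances.*

*Proof.* Let $Z$ be the template $Q$ with all tolerances set to zero, and take $m$ even. In the YES case, $X_0\cup X_2\cup\dots\cup X_{m-2}$ spans no arc. Charging full values in these copies of $Z$ and excluding the others earns a share of at least $1/2-m\xi$ in $Z\times\Gamma$.

A feasible vector for $Z$ earns at most $K$. This is clear if all served nodes have the same value. Otherwise the served nodes induce a connected graph and pay a common price $p$, for a revenue of at most $p\sum_{t\ge p}K/(t+1)^2\le K$. By Lemma 6.2, the optimal share of $Z\times\Gamma$ in the NO case is at most $1/(H_k-2)+\zeta$.

Choose a rational $\lambda$ with $2c-1<\lambda<\min\{1,\,2c-1+2\varepsilon\}$, and let $\eta=\min\{\varepsilon/2,\,(1+\lambda)/2-c\}$. Take a disjoint union of copies of $Q\times\Gamma$ and $Z\times\Gamma$ in which the former hold a share $\lambda$ of the total value. Choose $m,k,\xi$ so that the total error in each of the two bounds above, and in each of the two bounds of Theorem 6.3, is at most $\eta$. The optimal share is then at least $\lambda+(1-\lambda)/2-\eta\ge c$ in the YES case. In the NO case it is at most $\lambda/4+\eta\le(2c-1)/4+\varepsilon$. ∎

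**Corollary 6.6.** *Assume UGC, and fix $d\in(0,1]$. On instances that have an optimal solution with $D(\mathbf p)\le d\cdot\mathrm{OPT}$, it is NP-hard to achieve any constant ratio greater than $(1-d)/4$, for sufficiently large $k$.*

*Proof.* Apply Theorem 6.5 with $c=1/(1+d)$. In the first case, every optimal solution has $D(\mathbf p)\le\mathrm{MAX}-\mathrm{OPT}\le d\cdot\mathrm{OPT}$. For small $\varepsilon$, any ratio above $(2c-1)/(4c)=(1-d)/4$ would distinguish the two cases. ∎

### 6.2 Hardness for Revenue Loss

We now add a large bundle of nodes that any good solution must charge in full, much as [2] uses bundles to fix the prices of terminals.

**Theorem 6.7.** *Assume UGC. For all sufficiently large $k$, it is NP-hard to achieve a loss factor below $\sqrt{k/2}-O(k^{1/4})$, even with symmetric tolerances.*

*Proof.* Let $m=\lceil\sqrt{2k}\,\rceil$ and $N=\lceil k^{3/4}\rceil$. The template has one *light* node for each value $t\in\{k-N+1,\dots,k\}$, with crossing edges as in $Q$. It also has $kN$ *anchors* of value $k$. Each anchor is joined to the light node of value $t$ by an inner edge of tolerance $k-t+m$.

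Consider a feasible vector for the template. If no anchor pays $k$, the loss is at least $kN$. Otherwise every served light node has discount at most $m$. These discounts are distinct, so at most $m+1$ light nodes are served. In both cases the loss is at least $(N-m-1)(k-N)$. By Lemma 6.2, the average loss per copy in the NO case is at least $1-\zeta$ times this amount.

In the YES case, charge $k$ to all anchors. Charge $t-\sigma(x)$ to the light nodes of each active copy $x$, and exclude the other light nodes. This is feasible. By (2), for small enough $\xi$ the average loss per copy is at most
$$N\Big(k\Big(\frac1m+m\xi\Big)+\frac m2\Big)\le N(\sqrt{2k}+1).$$
With $\zeta\le1/k$, the ratio between the two cases is at least
$$\frac{(1-\zeta)(N-m-1)(k-N)}{N(\sqrt{2k}+1)}=\sqrt{k/2}\,\big(1-O(k^{-1/4})\big). \qquad ∎$$

With unit tolerances, the anchors can act only through long paths. These paths incur a loss of their own, which lowers the exponent.

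**Theorem 6.8.** *Assume UGC. There is a constant $\gamma_0>0$ such that, for all sufficiently large $k$, it is NP-hard to achieve loss factor $\gamma_0k^{1/3}$ when all tolerances equal $1$.*

*Proof.* Let $m=\lceil k^{1/3}\rceil$, and assume $k\ge16m$. The template has bundles $B_0,\dots,B_{9m}$, where the nodes of $B_i$ have value $\min\{k,\,k-8m+i\}$. The last bundle has $km$ nodes, and each of the others has $m$ nodes. Consecutive bundles are completely joined by inner edges.

For each $0\le j<2m$ we add a *shortcut*. It consists of nodes $b_j$ and $b'_j$, of values $k-8m+4j+1$ and $k-8m+4j+3$. Inner edges join $b_j$ to all of $B_{4j}$ and $b'_j$ to all of $B_{4j+4}$, and a crossing edge goes from $b_j$ to $b'_j$. A shortcut thus replaces four edges by three. All tolerances are $1$, and all values are at least $k/2$.

Suppose that a feasible vector for the template has loss below $km/2$. Then some node of $B_{9m}$ pays $k$, and every bundle contains a served node. Moreover, more than $m$ shortcuts have both of their nodes served. So a path of served nodes with fewer than $8m$ edges leads from $B_0$ to a node paying $k$. The price rises by at least $8m$ along this path, which is impossible. By Lemma 6.2, the average loss per copy in the NO case is at least $(1-\zeta)km/2$.

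In the YES case, consider an active copy $x$. Charge $\min\{k,\,k-8m+i-\sigma(x)\}$ in $B_i$, and give each shortcut node the discount $\sigma(x)$. In an inactive copy, charge full values in the bundles and exclude the shortcut nodes. Prices differ by at most $1$ across inner edges. Across a crossing edge with two served ends they differ by $2-(\sigma(y)-\sigma(x))=1$. So the vector is feasible, and the last bundle always pays $k$.

For small $\xi$, at most a $2/m$ fraction of the copies is inactive. The average loss per copy is then at most
$$9m^3+4m\Big(m+\frac{2k}m\Big)=O(k).$$
The ratio between the two cases is $\Omega(m)=\Omega(k^{1/3})$. ∎

## 7 A Generalization to Multi-Demand Users

In the multi-demand model of [2], a served node $v$ buys $s_v$ copies at the offered price. The reduction to unit demands given there needs polynomially bounded $s_v$. Our results do not. Weight the term of node $v$ by $s_v$ in each of MAX, $R$, $W$ and $D$.

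**Corollary 7.1.** *The guarantees of Sections 4 and 5, and the hardness results of Section 6, hold under the same assumptions for arbitrary demands written in binary.*

*Proof.* Multiply the term of node $v$ by $s_v$ in every objective. Feasibility does not depend on the demands. Each estimate in Sections 3–5 is proved for a single node and then summed, so it remains valid with weights. The hardness results already hold for unit demands. ∎

## Concluding Remarks

For single-value customers and under UGC, we showed that constant approximation ratios begin exactly when more than half of the surplus is attainable. We also found the limiting trade-off between welfare and revenue when almost all of it is, and the asymptotically best factor for the revenue loss.

Two questions remain open. For $1/2<c<1$, we determined the best revenue share only up to the interval between $(2c-1)/(6\ln2)$ and $(2c-1)/4$. For a uniform tolerance, Proposition 4.5 turns an attainable share of $1-\varepsilon$ into $1-O(\varepsilon^{1/4})$, and we do not know the best exponent. It would also be interesting to see whether a similar frontier arises when envy lowers a customer's willingness to pay gradually, as in the model of Fehr and Schmidt [6].
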